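# Length-weighted averaging for pseudomonotone variational inequalities characterizes the symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projection method, with nonsummable but square-summable steps and a summable inertial term, for variational inequalities governed by continuous pseudomonotone vector fields on a finite-dimensional Hadamard manifold. The method evaluates the field once per step, and its iterates need not converge. If the problem is solvable and the iterates are bounded, we prove that their centers of mass, weighted by slightly regularized step lengths, converge. The limit is a solution for all such problems if and only if the manifold is a symmetric space. The proof rests on a description, valid on every Hadamard manifold, of the recurrent set of the associated dynamical system. We give an application to differentiable equilibrium problems, and an example in which the classical step-size weights fail in the plane.

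**Mathematics Subject Classification:** 47J25; 65K15; 47H25; 53C35

**Keywords:** Variational inequality; Pseudomonotone vector field; Nonlinear ergodic theorem; Hadamard manifold; Symmetric space

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard manifold $M$, and let $G$ be a continuous vector field on $C$. The variational inequality problem is the following:

$$\text{find } p\in C \text{ such that } \langle Gp,\exp_p^{-1}y\rangle\ge 0\quad\forall y\in C. \tag{1.1}$$

We denote its solution set by $\Omega$. The field $G$ is *pseudomonotone* if

$$\langle Gx,\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle Gy,\exp_y^{-1}x\rangle\le0,\qquad x,y\in C. \tag{1.2}$$

The simplest scheme for (1.1) is the projection method $x_{n+1}=P_C\exp_{x_n}(-\lambda_nGx_n)$. Its convergence theory requires additional hypotheses, such as strong pseudomonotonicity [7], because its iterates may circle around a solution. The usual remedy is the extragradient step of Korpelevich [2], which has been developed on manifolds in [3–6]. For monotone operators there is a second remedy, namely averaging. The following is a special case of a theorem of Bruck.

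**Theorem 1.1** [8] *Let $C\subset\mathbb R^m$ be compact and convex, and let $G$ be continuous and monotone. If $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$, then the averages $\sum_{k\le n}\lambda_kx_k/\sum_{k\le n}\lambda_k$ of the projection method converge to a solution.*

A mean ergodic theorem for nonexpansive mappings of Hadamard spaces is given in [9], and averaged extragradient iterates for monotone Riemannian problems are analyzed in [6]. Limit sets of monotone flows in linear spaces are described by Dafermos and Slemrod [10]; see also [11]. These results depend on monotonicity or nonexpansiveness, and (1.2) provides neither.

Our question comes from the paper of Ndlovu, Jolaoso, Aphane and Abass [1]. Their Algorithm 4.2 for pseudomonotone fields, as printed, evaluates $G$ only at the inertial point, so that it contains no extragradient evaluation. Their Example 5.1 is a rotation multiplied by a nonconstant function. As Sect. 5 shows, such a multiplier defeats Bruck's averages, because the iterates linger on one side of the solution. The natural correction is to weight each iterate by the distance it travels. We therefore ask:

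*On which Hadamard manifolds can averaging by length replace the extragradient step for all pseudomonotone fields?*

For solvable problems and bounded iterates, we obtain the following answer.

(i) On every Hadamard manifold, the recurrent motions form a single linear rotation in normal coordinates, up to a change of time (Theorem 3.3). Consequently, the length-weighted centers of mass converge.

(ii) On a symmetric space, the limit is a solution. This covers hyperbolic spaces and the manifold of positive definite matrices, with no Lipschitz condition.

(iii) On every other Hadamard manifold, there is a smooth pseudomonotone field on a ball for which the limit is not a solution.

The rotation in (i) need not consist of isometries, and it may take place on a submanifold that is not totally geodesic. This causes the failure in (iii) and is the main difficulty in (ii).

We use the classification of pseudoaffine maps by Bianchi, Hadjisavvas and Schaible [12], and the standard passage from small-step iterations to flows [14]. Lemma 3.5 is modeled on the rigidity theorem of Gromoll and Grove [13] for one-dimensional metric foliations in constant curvature.

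Section 2 collects the geometric tools. Section 3 contains the algorithm and its analysis, Sect. 4 treats equilibrium problems, and Sect. 5 contains the example.

## 2 Preliminaries

All manifolds are smooth and finite-dimensional; see [15] for background. We write $g=\langle\cdot,\cdot\rangle$ for the metric, $\|\cdot\|$ for its norm, and $H(x,y)=\frac12d^2(x,y)$. The function $H$ is smooth, and $H(\cdot,y)$ is $1$-strongly convex with gradient $-\exp_x^{-1}y$ at $x$. The *center of mass* of a compactly supported probability measure $\sigma$ is the minimizer of $\int H(\cdot,y)\,d\sigma(y)$. It is the unique $p$ with $\int\exp_p^{-1}y\,d\sigma(y)=0$.

The metric projection $P_C$ is nonexpansive and satisfies

$$d^2(y,P_Cy)+d^2(P_Cy,x)\le d^2(y,x),\qquad x\in C,\ y\in M. \tag{2.1}$$

In *normal coordinates at $q$* we identify $M$ with $T_qM$ through $\exp_q$. We then write $x\cdot y$ and $|x|$ for the Euclidean product and norm, and $P_W$ for the Euclidean projection onto a subspace $W$. We have

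$$d(x,y)\ge|x-y|,\qquad H(x,y)=\tfrac12|x|^2-x\cdot y+O(|y|^2). \tag{2.2}$$

The expansion is locally uniform in $x$ and may be differentiated in $x$. We normalize the curvature tensor so that $R(u,v,v,u)$ is the sectional curvature for orthonormal $u,v$. With $R$ and $\nabla R$ evaluated at $q$,

$$g_x(u,u)=|u|^2-\tfrac13R(x,u,u,x)-\tfrac16(\nabla_xR)(x,u,u,x)+O(|x|^4|u|^2). \tag{2.3}$$

The manifold $M$ is *symmetric* if $x\mapsto-x$ is an isometry in normal coordinates at every point; equivalently, $\nabla R=0$. Let $R_v$ be the symmetric operator on $T_qM$ with $R_vu\cdot u=-R(v,u,u,v)$, and put $S(t)=\sinh\sqrt t/\sqrt t$. In a symmetric space, $d(\exp_q)_v$ followed by radial parallel transport back to $q$ equals $S(R_v)$. Hence

$$g_v(u,u')=S(R_v)^2u\cdot u',\qquad S(t)^2=1+\tfrac13t+\tfrac2{45}t^2+\cdots. \tag{2.4}$$

**Lemma 2.1** [16] *A nonempty closed convex set $D\subset M$ has a relatively open dense subset $D^\circ$ that is a totally geodesic submanifold. In normal coordinates at $q\in D^\circ$, the set $D$ is thus a neighborhood of $0$ in the subspace $T_qD^\circ$.*

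**Lemma 2.2** [12] *Let $T:\mathbb R^k\to\mathbb R^k$ be continuous, with both $T$ and $-T$ pseudomonotone. Then $T(x)=\psi(x)(Ax+b)$, where $\psi>0$, $A$ is skew-symmetric and $b\in\mathbb R^k$.*

**Lemma 2.3** [17] *If $(\nabla_uR)(u,v,v,u)=0$ for all tangent vectors $u,v$ at all points, then $\nabla R=0$.*

**Lemma 2.4** [18] *Consider a Riemannian submersion with one-dimensional fibers, and let $\eta$ be the $1$-form dual to a unit vertical field. For horizontal $u,u'$,*

$$R^{\rm base}(u,u',u',u)=R^{\rm total}(u,u',u',u)+\tfrac34\,d\eta(u,u')^2.$$

## 3 Main results

Throughout this section we assume the following conditions:

(V) $G$ is continuous and pseudomonotone on the closed convex set $C$, and $\Omega\neq\emptyset$;

(C1) $\lambda_n\in(0,1]$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$;

(C2) $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$;

(C3) $\delta_n>0$, $\sum\delta_n=\infty$ and $\delta_n/\lambda_n\to0$.

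One may take $\lambda_n=n^{-2/3}$, $\epsilon_n=n^{-2}$ and $\delta_n=n^{-1}$.

**Algorithm 3.1** Choose $x_0,x_1\in C$. For $n\ge1$, choose $\mu_n\in[0,1]$ with $\mu_nd(x_n,x_{n-1})\le\epsilon_n$.

*Step 1.* Compute $w_n=\exp_{x_n}(\mu_n\exp_{x_n}^{-1}x_{n-1})$.

*Step 2.* Compute $x_{n+1}=P_C\exp_{w_n}(-\lambda_nGw_n)$ and $\ell_n=d(w_n,x_{n+1})+\delta_n$.

*Output.* $\bar x_n=\arg\min_{x\in M}\sum_{k=1}^n\ell_k\,d^2(x,w_k)$.

Step 1 is the inertial step of [1]. The term $\delta_n$ makes the total weight infinite even when the iterates travel a finite distance. The output does not enter the iteration and need only be computed at the end.

### 3.1 The limiting dynamical system

Let $F(x)=Gx+N_C(x)$, where $N_C$ is the normal cone. The graph of $F$ is closed, $\Omega=\{x:0\in F(x)\}$, and (1.2) gives

$$\xi\in F(x),\ \ \eta\in F(y),\ \ \langle\xi,\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle\eta,\exp_y^{-1}x\rangle\le0. \tag{3.1}$$

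Put $E_\lambda x=P_C\exp_x(-\lambda Gx)$. Then $d(E_\lambda x,x)\le\lambda\|Gx\|$. By Taylor's formula, each bounded subset of $C$ has a constant $L$ such that, for $x,y$ in that subset and $0\le\lambda\le1$,

$$H(E_\lambda x,y)\le H(x,y)+\lambda\langle Gx,\exp_x^{-1}y\rangle+L\lambda^2. \tag{3.2}$$

A *trajectory* is a locally Lipschitz curve $\gamma$ in $C$ with $-\gamma'\in F(\gamma)$ almost everywhere. Equivalently,

$$H(\gamma(t),y)-H(\gamma(s),y)\le\int_s^t\langle G\gamma,\exp_\gamma^{-1}y\rangle,\qquad y\in C,\ s<t. \tag{3.3}$$

A vector in $N_C(\gamma(t))$ is orthogonal to $\gamma'(t)$, so almost everywhere

$$\|\gamma'\|^2=-\langle G\gamma,\gamma'\rangle. \tag{3.4}$$

By the Arzelà–Ascoli theorem and (3.3), a uniformly bounded sequence of trajectories therefore has a subsequence converging locally uniformly to a trajectory. Summing (3.2) gives the same conclusion for bounded step functions in which each application of $E_\lambda$ takes time $\lambda$, provided that the sum of the squared steps and the total size of any additional jumps tend to zero.

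A nonempty compact set $K\subset C$ is *invariant* if each of its points lies on a trajectory $\mathbb R\to K$. It is *minimal* if, in addition, it has no proper invariant subset. The invariant singletons are the solutions. The union of all minimal sets is the *recurrent set* $\Lambda$. We put

$$H_K^-(z)=\min_{x\in K}H(z,x),\qquad H_K^+(z)=\max_{x\in K}H(z,x).$$

The unique minimizer of $H_K^+$ is the *circumcenter* of $K$.

**Lemma 3.2** *Let $K$ be invariant.*

(i) *The functions $H_K^\pm$ are nonincreasing along trajectories, and $H_K^-(E_\lambda z)\le H_K^-(z)+L\lambda^2$ on bounded subsets of $C$.*

(ii) *A trajectory on $[0,\infty)$ starts from each point of $C$. Every such trajectory is bounded, and its limit set is minimal.*

(iii) *$H_K^-$ is constant on each minimal set. If $\gamma:(-\infty,0]\to C$ is a bounded trajectory, then $\gamma(0)\in\Lambda$.*

(iv) *The circumcenter $p$ of $K$ is a solution, and $0\in\operatorname{conv}\exp_p^{-1}K$. The set $\Omega$ is closed and convex.*

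(v) *If $K$ is minimal and $0<s<1$, then, in normal coordinates at any solution, $sK$ is minimal.*

*Proof* (i) Let $x\in K$ be nearest to or farthest from $z\in C$, and let $\gamma:\mathbb R\to K$ be a trajectory with $\gamma(0)=x$. The function $H(\gamma(t),z)$ has an extremum at $0$. Hence its derivative $\langle-\gamma',\exp_\gamma^{-1}z\rangle$ is nonnegative on a set of positive measure in every neighborhood of $0$. By (3.1) and continuity,

$$\langle\eta,\exp_z^{-1}x\rangle\le0\qquad\forall\eta\in F(z).$$

Together with (3.2), this proves the discrete estimate. Along any trajectory, the derivative of $H_K^\pm$ agrees at almost every time with that of $H(\cdot,x)$ for a point $x$ attaining the extremum. It is therefore nonpositive.

(ii) Apply (i) to a solution. For large $k$, the first $k$ iterates of $E_{1/k}$ stay in a fixed ball, and a subsequence yields a trajectory on $[0,1]$. Concatenation gives one on $[0,\infty)$. Any such trajectory $\gamma$ is bounded by (i), and its limit set is invariant by compactness of the time translates. If $K'$ is an invariant subset of this limit set, then $H_{K'}^-(\gamma(t))$ decreases to $0$. So $K'$ is the whole limit set.

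(iii) A trajectory in a minimal set $K'$ has limit set $K'$. Thus $H_K^-(x')\le H_K^-(x)$ for all $x,x'\in K'$. For the second claim, the backward limit set of $\gamma$ is invariant and contains a minimal set $K'$ by (ii). Then $H^-_{K'}(\gamma(0))\le\liminf_{t\to-\infty}H_{K'}^-(\gamma(t))=0$.

(iv) Since $H_K^+\circ P_C\le H_K^+$, we have $p\in C$. By (i), a trajectory from $p$ is constant, so $p\in\Omega$. If $0\notin\operatorname{conv}\exp_p^{-1}K$, a separating direction would decrease $H_K^+$. A trajectory starting on the segment between two solutions cannot increase its distance from either endpoint, so it is constant. Hence the closed set $\Omega$ is convex.

(v) By (iii), $|x|$ has a constant value $r$ on $K$. Therefore

$$sK=\{y:|y|\le sr,\ d(y,K)\le(1-s)r\}.$$

Trajectories cannot leave this set, so it contains a minimal set $K'$. By (iii), $d(x,K')=(1-s)r$ for every $x\in K$. This forces $sx\in K'$, and so $K'=sK$. □

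By (iii), distinct minimal sets are disjoint. A minimal set with more than one point therefore misses $\Omega$. Since $F$ has closed graph, the speed of trajectories in such a set is bounded away from zero.

**Theorem 3.3** *Assume* (V). *Let $q\in\Omega^\circ$, use normal coordinates at $q$, and put $Z=T_q\Omega^\circ$. There are a subspace $W\supset Z$, a skew-symmetric operator $A:W\to W$ with kernel $Z$, and $\rho>0$ such that:*

(i) *$\Sigma:=\{x\in W:|x|<\rho\}\subset\Lambda\subset W$;*

(ii) *for $x\in\Sigma\setminus Z$, a positive multiple of $Ax$ belongs to $F(x)$;*

(iii) *every minimal set is the closure of an orbit of $e^{tA}$. If it is not a point, its trajectories have the form $e^{-\theta(t)A}x$, with $\theta'$ bounded below by a positive constant.*

*Proof* Let $W=\operatorname{span}\Lambda$. If $W=Z$, Lemma 3.2(v) shows that all minimal sets are points, and we take $A=0$. Suppose that $W\ne Z$.

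By Lemma 3.2(v), we can choose finitely many points of $\Lambda$, of a common norm $r>0$, that span $W$ and include a basis of $Z$ together with its negatives. Let $K$ be the union of their minimal sets, and let $h(y)=\max_{x\in K}x\cdot y$. By (2.2),

$$H_K^-(y)=\tfrac12r^2-h(y)+O(|y|^2),\qquad H_K^+(y)=\tfrac12r^2+h(-y)+O(|y|^2). \tag{3.5}$$

Let $Q$ be the closed convex cone generated by $K$. The vectors $e$ with $d(\varepsilon e,C)=o(\varepsilon)$ as $\varepsilon\downarrow0$ form a closed cone containing $K$. This cone is convex, because the geodesic midpoint of $\varepsilon e$ and $\varepsilon e'$ is $\varepsilon(e+e')/2+O(\varepsilon^2)$. Thus

$$P_C(\varepsilon e)=\varepsilon e+o(\varepsilon),\qquad e\in Q. \tag{3.6}$$

This holds uniformly on bounded subsets of $Q$, since the functions $e\mapsto\varepsilon^{-1}d(\varepsilon e,C)$ are uniformly Lipschitz there.

*Step 1: $h>0$ on $W\setminus\{0\}$.* Otherwise some nonzero $a\in W$ satisfies $a\cdot x\ge0$ on $K$. Its Euclidean projection $e$ onto $Q$ satisfies $e\cdot x\ge a\cdot x$ on $K$. Hence $h(-e)\le0<h(e)$.

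Let $K_\varepsilon$ be the limit set of a trajectory from $P_C(\varepsilon e)$, and let $p_\varepsilon\in\Omega\subset Z$ be its circumcenter. By Lemma 3.2(i), (3.5) and (3.6), every $y\in\varepsilon^{-1}K_\varepsilon$ satisfies

$$|y|\le|e|,\qquad h(y)\ge h(e)-o(1),\qquad h(-y)\le o(1).$$

By Lemma 3.2(iv), $p_\varepsilon/\varepsilon$ lies within $O(\varepsilon)$ of a convex combination of $\dim M+1$ such points. Along a subsequence, it converges to some $\bar e\in Z$ for which $x\mapsto\bar e\cdot x$ is nonnegative and not identically zero on $K$. But $K$ contains a basis of $Z$ and its negatives, so $\bar e=0$. This is a contradiction.

It follows that $Q=W$, and that $h(e)\ge c|e|$ on $W$ for some $c\in(0,r]$.

*Step 2: proof of* (i). Let $B$ be the closed unit ball of $W$. Fix a small $\varepsilon>0$, and put $\rho=c\varepsilon/(4r)$. For $T>0$, $k\in\mathbb N$ and $0\le\lambda\le T/k$, define

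$$\Phi_\lambda:B\to W,\qquad \Phi_\lambda(e)=P_WE_\lambda^kP_C(\varepsilon e).$$

These maps depend continuously on $(\lambda,e)$. The $k$ steps increase $H(\cdot,q)$ and $H_K^-$ by at most $LT^2/k$. For large $k$, they therefore stay in $\{|y|\le2\varepsilon\}$, and for $|e|=1$ the final point $y$ satisfies $H_K^-(y)\le\frac12r^2-\frac12c\varepsilon$. By (3.5),

$$r|P_Wy|\ge h(y)>c\varepsilon/4.$$

Thus $|\Phi_\lambda|>\rho$ on $\partial B$. Moreover, $|\Phi_0(e)-\varepsilon e|\le\varepsilon/2$. By homotopy invariance of the Brouwer degree, the image of $\Phi_{T/k}$ contains every $v\in W$ with $|v|<\rho$.

Letting $k\to\infty$ and then $T\to\infty$, we obtain a bounded trajectory $\gamma:(-\infty,0]\to C$ with $P_W\gamma(0)=v$. By Lemma 3.2(iii), $\gamma(0)\in\Lambda\subset W$. Hence $v=\gamma(0)\in\Lambda$. We decrease $\rho$ so that $\Sigma\cap Z\subset\Omega$.

*Step 3: the direction of motion is constant along rays.* For $x\in\Sigma$, let $\xi(x)$ be the $g$-orthogonal projection of $Gx$ onto $T_x\Sigma=W$. This field is continuous. Since $\Sigma\subset C$, the cone $N_C(x)$ is orthogonal to $T_x\Sigma$, so trajectories in $\Sigma$ satisfy $-\gamma'=\xi(\gamma)$. Each point of $\Sigma$ lies on such a trajectory, and $|\gamma|$ is constant. Consequently,

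$$\xi(x)\in F(x),\qquad \xi(x)\cdot x=0,\qquad \xi(x)\ne0\ \text{ for } x\notin Z.$$

Fix $x\in\Sigma\setminus Z$ and $0<s<1$. Let $\mathbb S=\{a\in W:|a|=|x|\}$, and put $\Psi(a,b)=H(a,sb)$ on $\mathbb S\times\mathbb S$. By (2.2),

$$\Psi(a,b)\ge\tfrac12(1-s)^2|x|^2+\tfrac s2|a-b|^2,$$

with equality when $a=b$. So the Hessian of $\Psi$ at $(x,x)$ is $(u,u')\mapsto\beta(u-u',u-u')$ for a positive definite form $\beta$.

Let $b(t)$ be a smooth curve in $\mathbb S$ with $b(0)=x$ and $b'(0)=u$. At the point $(x,b(t))$,

$$\partial_1\Psi[\xi(x)]=-t\beta(u,\xi(x))+o(t),\qquad \partial_2\Psi[\xi(sb(t))]=t\beta(u,\xi(sx))+o(t).$$

By (3.1), these two numbers cannot both be negative. Thus $\beta(u,\xi(x))>0$ implies $\beta(u,\xi(sx))\ge0$, and so $\xi(sx)$ is a positive multiple of $\xi(x)$. Hence $\nu=\xi/|\xi|$ extends to a continuous field on $W\setminus Z$ that is constant along rays. Put $\nu=0$ on $Z$.

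*Step 4: linearity.* Let $x\in C$ and $\eta\in F(x)$ satisfy $\eta\cdot x=0$, and let $y\in W$. By (2.2),

$$\langle\eta,\exp_x^{-1}(sy)\rangle=s\,\eta\cdot y+O(s^2).$$

If $y\in Z$, then $sy\in\Omega$ for small $s$ of either sign, and (3.1) gives $\eta\cdot y=0$. If $y\notin Z$, we apply (3.1) with $\xi(sy)$ and let $s\downarrow0$. This gives

$$\eta\cdot y>0\ \Longrightarrow\ \nu(y)\cdot x\le0. \tag{3.7}$$

In particular, $\nu$ is orthogonal to $Z$, and $\nu(x)\cdot y>0$ implies $\nu(y)\cdot x\le0$. The last inequality is strict, because the hypothesis is open in $x$ and $\nu(y)\ne0$. On the product of two unit spheres of $W$ we thus have

$$\{(x,y):\nu(x)\cdot y>0\}\subset\{(x,y):\nu(y)\cdot x<0\}.$$

Both sets have normalized measure $\frac12$, by Fubini's theorem. If a pair belonged only to the second set, a small change of $y$ would make both products negative. The difference of the two sets would then contain an open set, which is impossible. Therefore

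$$\operatorname{sgn}(\nu(x)\cdot y)=-\operatorname{sgn}(\nu(y)\cdot x),\qquad x,y\in W.$$

Since $\nu(x)\cdot x=0$, Lemma 2.2 applies to the continuous map $|x-P_Zx|\,\nu(x)$. Its zero set is $Z$. Hence $\nu(x)=Ax/|Ax|$ off $Z$, for a skew-symmetric $A$ with kernel $Z$. This proves (ii).

Finally, let $K'$ be a minimal set with more than one point. For small $s$, the minimal set $sK'\subset\Sigma$ misses $\Omega$, so $K'$ misses $Z$. For a trajectory $\gamma$ in $K'$, (3.7) with $\eta=-\gamma'$ shows that $-\gamma'\cdot y>0$ implies $A\gamma\cdot y\ge0$. Thus $-\gamma'$ is a positive multiple of $A\gamma$ almost everywhere. The speed is bounded below and the limit set is $K'$, which proves (iii). □

Write $X(x)=Ax$, regarded as a vector field on $W$, and let $K$ be a minimal set with more than one point. By the Kronecker–Weyl theorem, the normalized length measures of trajectory arcs in $K$ converge weakly as the length tends to infinity, uniformly in the initial point. The limit $\sigma_K$ is proportional to $\|X\|$ times the $e^{tA}$-invariant probability measure on $K$. By its definition, $\sigma_K$ does not depend on $q$. If $K$ is a point, we let $\sigma_K$ be the point mass.

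### 3.2 Geometry of the recurrent set

We keep the notation of Theorem 3.3. A vector tangent to $\Sigma\setminus Z$ is *horizontal* if it is $g$-orthogonal to $X$. For vectors tangent to $\Sigma\setminus Z$, put

$$g^T(u,u)=\|u\|^2-\langle u,X\rangle^2/\|X\|^2.$$

**Lemma 3.4** *The tensor $g^T$ is invariant under $e^{tA}$. The second fundamental form of $\Sigma\setminus Z$ in $M$ vanishes on pairs of horizontal vectors.*

*Proof* Let $u$ be horizontal at $x$. Choose a smooth curve $y(t)$ in $\Sigma$ with $y(0)=x$, $y'(0)=u$ and $\langle X(x),\exp_x^{-1}y(t)\rangle=0$. By Theorem 3.3(ii) and (3.1),

$$0\le-\langle X(y),\exp_y^{-1}x\rangle-\langle X(x),\exp_x^{-1}y\rangle=t^2\langle\nabla_uX,u\rangle+O(t^3).$$

The Lie derivative $\mathcal L_Xg^T$ annihilates $X$ and agrees with $\mathcal L_Xg$ on horizontal vectors. It is therefore positive semidefinite, and $g^T_{e^{tA}x}(e^{tA}u,e^{tA}u)$ is nondecreasing in $t$ for every $u\in W$. Since $e^{t_kA}\to I$ for some $t_k\to\infty$, this function is constant.

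The projection of a small flow box along the orbits is consequently a Riemannian submersion. Fix $x\in\Sigma\setminus Z$, and let $K$ be its minimal set. For small $\delta>0$, the set $\Sigma_0=\{y\in W:d(y,K)\le\delta\}$ is a compact union of orbits in $\Sigma\setminus Z$, by Lemma 3.2(iii). For sufficiently close $y_1,y_2\in\Sigma_0$, let $\tau(y_1,y_2)$ be the distance between their projections. It does not depend on the flow box, and it is at most the intrinsic distance $d_\Sigma(y_1,y_2)$. We claim that

$$\tau(y_1,y_2)\le d(y_1,y_2)\quad\text{for } y_1,y_2\in\Sigma \text{ near } x. \tag{3.8}$$

Denote the two sides by $\tau_0$ and $d_0$, and let $\gamma$ be a trajectory from the midpoint of $y_1$ and $y_2$ in $M$. The orbits of $e^{tA}$ in $\Sigma_0$ have speed bounded below and bounded acceleration. So the squared distance from a point of $M$ has uniformly positive second derivative along them wherever that distance is small.

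Slide $y_i$ along its orbit, decreasing its distance from $\gamma(0)$, until it reaches a local minimum. The implicit function theorem continues this point as a local minimizer $y_i(t)$, along the orbit, of the distance from $\gamma(t)$. At this minimizer,

$$\langle X(y_i(t)),\exp^{-1}_{y_i(t)}\gamma(t)\rangle=0,$$

so (3.1) shows that $d(\gamma(t),y_i(t))$ is nonincreasing. This distance remains at most $d_0/2$, and the continuation exists for all $t\ge0$.

The two points stay within $d_0$ of each other and move along their orbits. Hence $\tau(y_1(t),y_2(t))=\tau_0$. Along some sequence $t_k\to\infty$, we have $y_i(t_k)\to y_i^*$ and $\gamma(t_k)\to z\in\Lambda\subset W$. By the triangle inequality for $\tau$, one of the pairs $(y_i^*,z)$ satisfies $\tau\ge\tau_0/2$ and $d\le d_0/2$.

Repeating this construction gives pairs with $\tau\ge2^{-k}\tau_0$ and $d\le2^{-k}d_0$. Their distances from $K$ increase by at most $d_0$ in total, so they remain in $\Sigma_0$. As $d\to0$, the ratio $d_\Sigma/d$ tends to $1$ uniformly on $\Sigma_0$. Thus $\tau_0\le d_0$, which is (3.8).

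The length of a short horizontal geodesic of $\Sigma$ equals the value of $\tau$ at its endpoints. By (3.8), it is a geodesic of $M$. Polarization completes the proof. □

**Lemma 3.5** *If $M$ is symmetric and $\operatorname{rank}A\ge4$, then $\|X\|$ is constant on each orbit of $e^{tA}$ in $W$.*

*Proof* For $v\in W\setminus Z$, put $a=Av/|Av|$ and $W_v=\{u\in W:u\cdot a=0\}$. Let $b(v)$ be the Euclidean projection of $R_va$ onto $W_v$, and let $P^\perp=I-P_W$.

*Step 1: normal components of the curvature.* For $u\in W_v$ and small $s>0$, (2.4) shows that the horizontal part of $u$ at $sv$ is

$$u_s=u-\big(\tfrac13s^2\,b(v)\cdot u+O(s^4)\big)a.$$

The Jacobi field $t\mapsto d(\exp_q)_{tsv}(tu_s)$ is tangent to $\Sigma$, and the radial direction is horizontal. By Lemma 3.4, the covariant derivative of this field at $t=1$ is also tangent to $\Sigma$. In a parallel frame, this says that $\cosh(s\sqrt{R_v})\,u_s\in S(s^2R_v)W$. Equivalently,

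$$P^\perp\big(I+\tfrac13s^2R_v-\tfrac1{45}s^4R_v^2+O(s^6)\big)u_s=0.$$

The terms of order $s^2$ give $R_vW_v\subset W$. It follows that $P^\perp R_v^2u=(b(v)\cdot u)P^\perp R_va$. The terms of order $s^4$ then give

$$\big(\tfrac19+\tfrac1{45}\big)(b(v)\cdot u)\,P^\perp R_va=0.$$

The map $|Av|^3b(v)$ is polynomial, so it either vanishes identically or is nonzero on a dense set. Accordingly, one of the following holds:

(a) $R_vW_v\subset W_v$ for all $v\in W\setminus Z$;

(b) $R_vW\subset W$ for all $v\in W$.

*Step 2: the restriction of $R$ to $W$ is invariant under $e^{tA}$.* Put $v_t=e^{tA}v$. With respect to $W=W_v\oplus\mathbb Ra$, write

$$e^{-tA}P_WR_{v_t}e^{tA}=\begin{pmatrix}D_t&b_t\\ b_t^{\top}&c_t\end{pmatrix}.$$

For $u\in W_v$, Step 1 and (2.4) give

$$g^T_{sv_t}(e^{tA}u,e^{tA}u)=|u|^2+\tfrac13s^2D_tu\cdot u+s^4\big(\tfrac2{45}|D_tu|^2-\tfrac1{15}(b_t\cdot u)^2\big)+O(s^6).$$

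The left side is independent of $t$, by Lemma 3.4. Hence $D_t$ is constant, and so, by continuity, is $b_t$.

Next, $c_t|Av|^2=-R(v_t,Av_t,Av_t,v_t)$. Since $v_t'=Av_t$, antisymmetry removes the terms in which the outer arguments are differentiated. As $A^2v\in W_v$, we obtain

$$c_t'|Av|^2=2R_{v_t}Av_t\cdot A^2v_t=2|Av|\,b_t\cdot A^2v.$$

Thus the bounded function $c_t$ is affine, and hence constant. This proves Step 2.

*Step 3: the speed.* In case (b), Step 2 and (2.4) show that $e^{tA}$ preserves the metric induced on $W$. The claim follows.

In case (a), the horizontal space at $v\in\Sigma\setminus Z$ is $W_v$. The form dual to $X/\|X\|$ on $\Sigma\setminus Z$ is therefore

$$\eta_v(u)=\varphi(v)\,Av\cdot u,\qquad\text{where }\varphi(v)=\|X(v)\|/|Av|^2.$$

Hence $d\eta(u,u')=2\varphi(v)\,Au\cdot u'$ for $u,u'\in W_v$. Restriction to a hyperplane lowers the rank of a skew form by at most $2$, so we can choose $u,u'\in W_v$ with $Au\cdot u'\ne0$. Lemmas 2.4 and 3.4, the Gauss equation and $\nabla R=0$ give

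$$R^{\rm base}(u,u',u',u)=R(\tilde u,\tilde u',\tilde u',\tilde u)+3\varphi(v)^2(Au\cdot u')^2,$$

where $\tilde u=S(R_v)u$ and $\tilde u'=S(R_v)u'$ belong to $W_v$.

Now apply $e^{tA}$ to $v,u,u'$, with $t$ small. The left side does not change, because the flow induces the identity on the local base. The first term on the right does not change, by Step 2. Therefore $\varphi$, and with it $\|X\|$, is constant along orbits in $\Sigma$. By (2.4), $\|X\|^2$ is real analytic, so the conclusion extends to $W$. □

We next show that small circles occur as minimal sets in every tangent plane, whatever the curvature.

**Lemma 3.6** *Let $M$ be any Hadamard manifold, let $q\in M$, and let $\Pi\subset T_qM$ be a two-dimensional subspace. On every sufficiently small closed ball $C$ centered at $q$, there is a smooth pseudomonotone field with $\Omega=\{q\}$ whose other minimal sets are exactly the circles $K_r=\exp_q\{y\in\Pi:|y|=r\}$ contained in $C$.*

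*Proof* In normal coordinates, write $x=(y,z)\in\Pi\oplus\Pi^\perp$. Let $J$ be a rotation of $\Pi$ through $\pi/2$, let $Y(x)=(Jy,0)$, and set

$$Gx=Y(x)+\operatorname{grad}\tfrac12|z|^2+\beta|z|^2x.$$

The constant $\beta>0$ will be chosen below. Let $|x|\le1$, and let $u=(u',u'')$ be a tangent vector at $x$ with $\|u\|=1$, so that $|u|\le1$. Put

$$j=Jy\cdot u',\qquad \kappa^2=|z|^2+|u''|^2,\qquad \Delta=|x\wedge u|\le|j|+|z|+|x||u''|.$$

Let $g_0$ be the Euclidean metric. The tensors $g-g_0$ and $\mathcal L_Yg=\mathcal L_Y(g-g_0)$ are $O(|x|^2)$, and both annihilate the radial direction, by the Gauss lemma. The Christoffel symbols satisfy $\Gamma_x=O(|x|)$ and $\Gamma_x(x,x)=0$. Consequently,

$$\langle Y,u\rangle=j+O(|x|^2\Delta),\qquad \langle\nabla_uY,u\rangle=O(\Delta^2),\qquad \Gamma_x(u,u)=O(\Delta).$$

We also have

$$\operatorname{Hess}\big(\tfrac12|z|^2\big)(u,u)=|u''|^2-z\cdot\Gamma_x(u,u),\qquad \langle\nabla_u(|z|^2x),u\rangle\ge|z|^2-|x|\kappa^2,$$

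where the inequality uses the strong convexity of $H(\cdot,q)$. Adding these estimates gives a constant $c>0$, independent of $\beta$, such that

$$\langle\nabla_uG,u\rangle\ge|u''|^2+\beta|z|^2-\beta|x|\kappa^2-c\big(j^2+|z|^2+|x|^2|u''|^2\big).$$

Take $\beta=c+1$. The right side is then at least $(1-O(|x|))\kappa^2-cj^2$.

For $f=\langle G,u\rangle$ we have $|f-j|\le O(|x|)(|j|+\kappa)$, and so $j^2\le8f^2+O(|x|^2)\kappa^2$ near $q$. On a small ball $C$, it follows that

$$\langle\nabla_uG,u\rangle\ge-8cf^2.$$

Along a unit-speed geodesic in $C$ this reads $f'\ge-8cf^2$, so $f\exp(8c\int f)$ is nondecreasing. Thus $f$ remains nonnegative once it is nonnegative, which is (1.2).

Since $Gq=0$, the norm $|x|$ is constant on each minimal set. A trajectory in such a set therefore satisfies $\langle Gx+n,x\rangle=0$, where the normal vector $n$ is a nonnegative multiple of $x$. But $\langle Gx,x\rangle=|z|^2(1+\beta|x|^2)$. Hence $z=0$ and $n=0$, and the trajectory is an integral curve of $-Y$ in $\Pi$. Conversely, each such curve in $C$ is a trajectory. □

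### 3.3 Convergence

**Lemma 3.7** *Suppose that Algorithm 3.1 generates a bounded sequence $\{x_n\}$. Then its set $K$ of cluster points is minimal, and $\bar x_n$ converges to the center of mass of $\sigma_K$.*

*Proof* The sequences $\{x_n\}$ and $\{w_n\}$ have the same cluster points. Put $t_n=\sum_{k<n}\lambda_k$, and define step functions on $[t_n,t_{n+1})$ by

$$w(t)=w_n,\qquad V(t)=\lambda_n^{-1}\exp_{w_n}^{-1}x_{n+1},\qquad \pi(t)=\ell_n/\lambda_n.$$

For any $s_k\to\infty$, a subsequence of $w(s_k+\cdot)$ converges locally uniformly to a trajectory $\gamma:\mathbb R\to K$. Thus $K$ is invariant. If $K'\subset K$ is invariant, Lemma 3.2(i) gives

$$H_{K'}^-(w_{n+1})\le H_{K'}^-(w_n)+O(\lambda_n^2+\epsilon_{n+1}).$$

So $H^-_{K'}(w_n)$ converges, necessarily to $0$, and $K'=K$. Hence $K$ is minimal.

Let $\sigma_n$ be the probability measure with weights proportional to $\ell_1,\dots,\ell_n$ at $w_1,\dots,w_n$. We claim that $\sigma_n\to\sigma_K$ weakly. If $K$ is a point, this follows from $\sum\ell_n=\infty$. Suppose that $K$ is not a point.

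Apply (2.1) with $y=\exp_{w_n}(-\lambda_nGw_n)$ and $x=w_n$, and use the first inequality of (2.2) in normal coordinates at $w_n$. This yields

$$\|V\|^2\le-\langle Gw,V\rangle. \tag{3.9}$$

Fix $T>0$, and work in a fixed global chart along the subsequence above. The functions $V(s_k+\cdot)$ are bounded, and

$$\int_0^tV(s_k+s)\,ds-\big(w(s_k+t)-w(s_k)\big)\to0$$

uniformly on $[0,T]$, by (C1) and (C2). Hence $V(s_k+\cdot)\to\gamma'$ weakly in $L^2[0,T]$. By (3.9) and (3.4),

$$\limsup_k\int_0^T\|V(s_k+t)\|^2dt\le-\int_0^T\langle G\gamma,\gamma'\rangle=\int_0^T\|\gamma'\|^2.$$

The convergence is therefore strong. By (C3), $\pi(s_k+\cdot)\to\|\gamma'\|$ in $L^2[0,T]$.

Let $\phi$ be continuous with $\int\phi\,d\sigma_K=0$, and let $\varepsilon>0$. By the definition of $\sigma_K$ and the lower bound on the speed, there is $T$ such that every trajectory in $K$ satisfies

$$\Big|\int_0^T\phi(\gamma)\|\gamma'\|\Big|\le\varepsilon\int_0^T\|\gamma'\|.$$

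The subsequential convergence just proved implies that, for all large $s$,

$$\Big|\int_s^{s+T}\phi(w)\pi\Big|\le2\varepsilon\int_s^{s+T}\pi.$$

Sum over consecutive intervals of length $T$. The initial part and the last incomplete interval contribute bounded amounts, while $\int_0^\infty\pi=\infty$. Hence $\limsup_n|\int\phi\,d\sigma_n|\le2\varepsilon$, which proves the claim.

Finally, if $p$ is the center of mass of $\sigma_K$, strong convexity gives $d(\bar x_n,p)\le\|\int\exp_p^{-1}x\,d\sigma_n(x)\|\to0$. □

**Theorem 3.8** *Let $M$ be a finite-dimensional Hadamard manifold, and fix parameters satisfying* (C1)–(C3). *The following are equivalent:*

(i) *$M$ is a symmetric space.*

(ii) *For all $C$ and $G$ satisfying* (V), *and every bounded sequence generated by Algorithm 3.1, the outputs $\bar x_n$ converge to a solution of* (1.1).

*If* (i) *holds, the limit is the circumcenter of the set of cluster points of $\{x_n\}$. If* (i) *fails, then* (ii) *fails for a smooth field on a closed ball, with a unique solution and with $\mu_n\equiv0$.*

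*Proof* Suppose that $M$ is symmetric. Let $K$ be the set of cluster points, and let $p\in\Omega$ be its circumcenter. Put

$$m(q)=\int\exp_q^{-1}x\,d\sigma_K(x).$$

By Lemma 3.7, it suffices to prove that $m(p)=0$. We may assume that $K$ is not a point. Choose $q_j\in\Omega^\circ$ with $q_j\to p$, and let $A_j\ne0$ be the operators given by Theorem 3.3. After passing to a subsequence, either all $A_j$ have rank $2$, or all have rank at least $4$.

In the first case, each $\exp_{q_j}^{-1}K$ is a Euclidean circle, and so is their limit $\exp_p^{-1}K$. By Lemma 3.2(iii) and (iv), this circle lies on a sphere centered at $0$ and contains $0$ in its convex hull. It is therefore a great circle. The geodesic symmetry at $p$ is an isometry that preserves $K$, and hence preserves its normalized length measure $\sigma_K$. Thus $m(p)=0$.

In the second case, Lemma 3.5 shows that $\sigma_K$ is the $e^{tA_j}$-invariant probability measure on $K$. So $m(q_j)$ is the orthogonal projection of $\exp_{q_j}^{-1}x$ onto $\ker A_j$, for every $x\in K$. In particular, $\langle m(q_j),\exp_{q_j}^{-1}x\rangle=\|m(q_j)\|^2$. Passing to the limit gives

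$$\langle m(p),\exp_p^{-1}x\rangle=\|m(p)\|^2\qquad\forall x\in K.$$

Since $0\in\operatorname{conv}\exp_p^{-1}K$, we again obtain $m(p)=0$.

Conversely, suppose that $M$ is not symmetric. By Lemma 2.3, there are a point $q$ and orthonormal vectors $e_1,e_2\in T_qM$ such that

$$k=\sum_{i=1}^2(\nabla_{e_i}R)(e_1,e_2,e_2,e_1)\,e_i\ne0.$$

Apply Lemma 3.6 to $\Pi=\operatorname{span}\{e_1,e_2\}$, and put $u_\theta=\cos\theta\,e_1+\sin\theta\,e_2$. By (2.3), the length element of $K_r$ is

$$ds=r\Big(1-\tfrac16r^2R(e_1,e_2,e_2,e_1)-\tfrac1{12}r^3\,k\cdot u_\theta+O(r^4)\Big)d\theta.$$

Consequently,

$$\int\exp_q^{-1}x\,d\sigma_{K_r}(x)=-\frac{r^4}{24}\,k+O(r^5).$$

Choose the ball $C$ so small that this vector is nonzero for every circle $K_r\subset C$ with $r>0$.

Start the algorithm on such a circle $K_{r_0}$, with $\mu_n\equiv0$ and with the field $\alpha G$, where $0<\alpha\le1$. This field has the same minimal sets as $G$. By Lemma 3.2(i), for sufficiently small $\alpha$,

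$$H^-_{K_{r_0}}(x_n)\le L\alpha^2\sum_i\lambda_i^2\le r_0^2/4\qquad\forall n.$$

Since $H^-_{K_{r_0}}(q)=r_0^2/2$, the point $q$ is not a cluster point. By Lemma 3.7, $\bar x_n$ converges to the center of mass of a circle $K_r$ with $r>0$. This point differs from $q$, which is the only solution. □

## 4 Application to equilibrium problems

Let $f:C\times M\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The equilibrium problem asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. The bifunction is pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.

**Corollary 4.1** *Let $C$ be a closed convex subset of a symmetric Hadamard manifold. Suppose that $f$ is pseudomonotone, that each $f(x,\cdot)$ is differentiable and convex on $C$, and that $Gx=\operatorname{grad}f(x,\cdot)(x)$ is continuous. Assume that the equilibrium problem has a solution and that* (C1)–(C3) *hold. If the iterates of Algorithm 3.1 are bounded, in particular if $C$ is bounded, then $\bar x_n$ converges to a solution of the equilibrium problem.*

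*Proof* Convexity gives $f(x,y)\ge\langle Gx,\exp_x^{-1}y\rangle$ on $C\times C$. If the right side is nonnegative, then $\langle Gy,\exp_y^{-1}x\rangle\le f(y,x)\le0$. So $G$ is pseudomonotone. A point $p$ solves the equilibrium problem exactly when it minimizes $f(p,\cdot)$ on $C$, that is, when it solves (1.1). Now apply Theorem 3.8. □

The Lipschitz-type condition on $f$ imposed in [1] is not needed here.

## 5 Example

**Example 5.1** The field of [1, Example 5.1] can be written as

$$G(a,b)=\psi(a,b)\,(b+1,\,-a),\qquad \psi(a,b)=a^2+(b-1)^2.$$

It is not pseudomonotone on the whole square used there. Indeed, $G(0,1)=0$, whereas $G(a,b)\cdot(a,b-1)=2a\psi(a,b)<0$ for $a<0$. We therefore take $C$ to be the closed disc of radius $3/2$ centered at $q=(0,-1)$. On this disc $\psi>0$, so $G$ is pseudomonotone, and $\Omega=\{q\}$.

Take $\mu_n\equiv0$ and $x_1\ne q$. Since $Gx\perp x-q$, the distances $|x_n-q|$ are nondecreasing and have a limit $r\in(0,3/2]$. The cluster points form the circle $q+r(\sin\theta,\cos\theta)$. Trajectories traverse it with angular speed $\psi=4-4r\cos\theta+r^2$.

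The time spent near the angle $\theta$ is thus proportional to the Poisson kernel with parameter $r/2$. Under this density, $\sin\theta$ has mean $0$ and $\cos\theta$ has mean $r/2$. The interval argument in the proof of Lemma 3.7, with $\pi\equiv1$, gives

$$\frac{\sum_{k\le n}\lambda_kx_k}{\sum_{k\le n}\lambda_k}\ \longrightarrow\ q+\Big(0,\frac{r^2}2\Big)\notin\Omega.$$

So Bruck's averages miss the solution from every starting point other than $q$, whereas $\bar x_n\to q$ by Theorem 3.8.

## 6 Conclusion

For solvable variational inequalities with continuous pseudomonotone fields, the length-weighted centers of mass of bounded iterates of Algorithm 3.1 converge on every finite-dimensional Hadamard manifold. They always converge to a solution precisely when the manifold is symmetric. On other manifolds, the covariant derivative of the curvature displaces the center of mass of some small recurrent circles. The negative result concerns the weights of Algorithm 3.1 and does not exclude other ways of recovering a solution from the iterates. We have not obtained a rate of convergence.
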